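# LinkSHAP: $\epsilon$-Exact Shapley Values on the Probability Scale in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature gives fast, certified Shapley values for outputs that factorize over features, such as odds and relative hazards. The corresponding probabilities do not factorize, and already for logistic regression their exact Shapley values are #P-hard. We show that they can be computed to high precision in near-linear time. Consider a model that applies a link function to a fixed number $k$ of additive scores, where each of the $d$ features can move the scores by at most $W$. Our deterministic algorithm, LinkSHAP, computes all Shapley values to error $\epsilon$ in $\tilde O(d+W^k)$ bit operations and polylogarithmic parallel time. The hidden factor is polynomial in $\log(dW/\epsilon)$ and the number of bits per input number. Each interaction index of fixed order then costs $\tilde O(1)$. The result covers logistic, probit and softmax probabilities, Cox survival probabilities and cross-entropy losses. For weighted voting games it gives all Shapley–Shubik indices in time $\tilde O(d+w_{\max})$, whatever the quota. For probabilities and voting games, a randomized variant runs in time $\tilde O(d+1/\epsilon)$ for every fixed $k$. Under the Strong Exponential Time Hypothesis, the exponent $k$ of $W$ is optimal.

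## 1 Introduction

Shapley values (Shapley, 1953) are a standard way to divide a prediction among its input features (Lundberg and Lee, 2017). They average over exponentially many coalitions, so accurate computation relies on structure in the model. QuadraSHAP (Mohammadi et al., 2026) uses multiplicative structure. When coalition values are products over features, each Shapley value is a one-dimensional integral, which can be evaluated to a tolerance $\epsilon$ fixed in advance.

Multiplicative structure dictates the scale on which a model is explained. QuadraSHAP explains the odds of a classifier and the relative hazard of a Cox model. Its authors set class probabilities aside because exact attribution on that scale is #P-hard (Van den Broeck et al., 2022). Yet probabilities are usually what a user sees and acts on. We ask whether $\epsilon$-exact computation can be as cheap for them as it is for products.

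The models in question have the form
$$f(\mathbf x)=g\Big(b+\sum_{j=1}^d s_j(x_j)\Big),\qquad s_j(x_j)\in\mathbb R^k .$$
A Fourier expansion of the link $g$ turns such a model into a sum of complex product games. On its own this is slow. If one feature can move the score by $W$, the expansion can have about $(dW)^k$ terms, each with $d$ factors. Even a table of the likely scores at a single quadrature node can have about $(\sqrt d\,W)^k$ entries.

LinkSHAP forms neither object, and its cost is the sum $d+W^k$. For logistic regression, $W$ is the largest change in log-odds caused by one feature, so the cost is near-linear whenever that change is $O(d)$.

The closest earlier algorithms concern thresholds of one weighted sum. Kakimura and Terai (2025) compute all Shapley–Shubik indices exactly in $O(dq\log q)$ operations on long integers, where $q$ is the quota. For a majority game with comparable weights this is about $d^2w_{\max}$. Chen et al. (2026) estimate a single threshold probability in randomized time $\tilde O(d+1/\epsilon)$. Appendix A compares these results with ours and credits the techniques we use.

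**The paper makes three contributions.**

**First, we compute all attributions deterministically in time $\tilde O(d+W^k)$.** The dependence on accuracy is polylogarithmic, the guarantee includes rounding error, and interaction indices come from the same computation (Theorem 1). For weighted voting games this replaces $d^2w_{\max}$ by $d+w_{\max}$ at any inverse-polynomial accuracy (Proposition 6).

**Second, we handle arbitrarily large effects in randomized time $\tilde O(d+1/\epsilon)$.** This bound covers all $d$ Shapley values at once, for any fixed number of classes or voting rules (Theorem 2). Permutation sampling costs $\tilde O(d/\epsilon^2)$.

**Third, we show that the exponent of $W$ is optimal.** Under the Strong Exponential Time Hypothesis (SETH), $W^k$ cannot be replaced by $W^{k-\delta}$, even with any polynomial dependence on $d$ (Theorem 3).

## 2 Preliminaries

**Notation.** The features are $\mathcal D=\{1,\dots,d\}$, and $|\cdot|$ is the Euclidean norm. We write $e(x)=\exp(2\pi\mathrm i x)$ and $\hat f(\xi)=\int f(y)e(\xi\cdot y)\,dy$. The standard normal distribution function is $\Phi$. Vector inequalities are coordinatewise. Proofs are in Appendices B and C.

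**Shapley values and interactions.** For a game $v:2^{\mathcal D}\to\mathbb R$ and a nonempty $T\subseteq\mathcal D$, the Shapley interaction index (Grabisch and Roubens, 1999) is
$$I_T=\sum_{S\subseteq\mathcal D\setminus T}\frac{|S|!\,(d-|T|-|S|)!}{(d-|T|+1)!}\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}v(S\cup T').$$
The Shapley value is $\phi_i=I_{\{i\}}$. The outer weights sum to one, so changing $v$ uniformly by $\delta$ changes $I_T$ by at most $2^{|T|}\delta$.

**Score games.** Each feature adds a contribution to the score. The law of that contribution depends on whether the feature is present.

**Definition 1 (Score game).** The data are a link $g:\mathbb R^k\to\mathbb R$, an offset $b\in\mathbb R^k$, and, for each feature $j$, atoms $w_{j1},\dots,w_{jm}\in\mathbb R^k$ with two probability vectors $(p_{ja}(0))_a$ and $(p_{ja}(1))_a$. The game is
$$v(S)=\mathbb E\,g\Big(b+\sum_jX_j\Big),$$
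where the $X_j$ are independent, and $X_j=w_{ja}$ with probability $p_{ja}(1)$ if $j\in S$ and $p_{ja}(0)$ otherwise. An *effect bound* is an integer $W\ge1$ with $|w_{ja}-w_{ja'}|\le W$ for all $j,a,a'$.

**Links.** We allow smoothed piecewise polynomials. Section 4 shows that the usual links have this form.

**Definition 2 (Admissible link).** A continuous kernel $\kappa:\mathbb R^k\to\mathbb R$ is *regular* if:

1. $|\kappa(y)|\le Ce^{-c|y|}$ and $|\hat\kappa(\xi)|\le Ce^{-c|\xi|}$ for some $C,c>0$;
2. for rational $\xi$, the value $\hat\kappa(\xi)$ can be computed to error $2^{-p}$ in time polynomial in $p$, $|\xi|$ and the encoding length of $\xi$.

A link is *admissible* if it is a finite sum of terms
$$g(x)=\int_Qh(y)\,\kappa(y-x)\,dy,\tag{1}$$
with $Q$ a rational polyhedron, $h$ a rational polynomial and $\kappa$ regular. An *orthant link* is a single term with $h=1$ and $Q=\{y\ge0\}$.

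**Accuracy and cost.** Following Mohammadi et al. (2026), we require absolute error at most $\epsilon\in(0,1)$ in each output. Here this includes rounding error. Input numbers are integer multiples of $2^{-\beta}$ of magnitude at most $2^\beta$. We set
$$\ell=\beta+\lceil\log_2(2dW/\epsilon)\rceil,$$
and $\tilde O$ hides a factor $\ell^{O(1)}$. Time means bit operations on a random-access machine. The link, the integers $k$ and $m$, and a bound $\tau$ on $|T|$ are fixed. Constants and hidden exponents may depend on them.

## 3 Shapley Values for Score Games via Complex Product Games

We first write the Shapley integrand as a sum of product-game integrands whose weights vary along the integration path. We then select the few terms that matter, and finally evaluate them for all features together.

By linearity, assume that the link is a single term (1), and put $H=h\mathbf 1_Q$. The parameters are
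$$L=C_0\ell,\qquad R=C_1L,\qquad r=\lceil\sqrt{8mL}\,\rceil,\qquad K=L+52r^2,$$
where $C_1$ and then $C_0$ are chosen as large integer constants. A quantity is *moderate* if its magnitude is at most $2^{O(\ell)}L^{O(1)}$, with implied constants independent of $C_0$. It is *negligible* if it is $2^{-L}$ times a moderate quantity.

### 3.1 From Coalition Averages to a Moving Sum of Products

Let $p_{ja}(t)=(1-t)p_{ja}(0)+tp_{ja}(1)$, and let $P_j^t$ be the corresponding law on the atoms of feature $j$. Define the signed measure
$$\nu_{T,t}=\Big(\mathop{*}_{i\in T}(P_i^1-P_i^0)\Big)*\Big(\mathop{*}_{j\notin T}P_j^t\Big),$$
where $*$ is convolution. The weight of $S$ in $I_T$ equals $\int_0^1t^{|S|}(1-t)^{d-|T|-|S|}dt$. Expanding the convolution therefore gives Owen's (1972) representation
$$I_T=\int_0^1D_T(t)\,dt,\qquad D_T(t)=\int g(b+x)\,\nu_{T,t}(dx).\tag{2}$$

Split $[2^{-L},1-2^{-L}]$ into the intervals $[2^{-s-1},2^{-s}]$, $1\le s<L$, and their reflections about $1/2$. Fix one such interval $J$, with midpoint $t_0$, and put $\bar p_{ja}=p_{ja}(t_0)$. Both $t/t_0$ and $(1-t)/(1-t_0)$ lie in $[2/3,4/3]$ on $J$, so
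$$\tfrac12\bar p_{ja}\le p_{ja}(t)\le2\bar p_{ja}\qquad(t\in J).\tag{3}$$
Translate the atoms of each feature so that its most likely atom at $t_0$ is zero, and absorb the translations into $b$. This leaves $D_T$ unchanged. After relabeling,
$$w_{j1}=0,\qquad\bar p_{j1}\ge1/m,\qquad|w_{ja}|\le W.$$

For a frequency $\xi\in\mathbb R^k$, let $\zeta_j(t,\xi)=\sum_ap_{ja}(t)\,(e(\xi\cdot w_{ja})-1)$ and
$$\Delta_T(\xi)=\prod_{i\in T}\big(\zeta_i(1,\xi)-\zeta_i(0,\xi)\big),\qquad\Pi_T(t,\xi)=\prod_{j\notin T}\big(1+\zeta_j(t,\xi)\big).$$
The Fourier transform of $\nu_{T,t}$ is $\Delta_T\Pi_T$. For $T=\{i\}$ this is the integrand of QuadraSHAP with complex present and absent factors. Its size is controlled by
$$\rho(\xi)=\Big(\sum_{j,a}\bar p_{ja}\,|e(\xi\cdot w_{ja})-1|^2\Big)^{1/2}.$$

We expand in a Fourier series on a box that follows the mean score. Put
$$\bar x(t)=\sum_{j,a}p_{ja}(t)w_{ja},\qquad\Sigma=\sum_{j,a}\bar p_{ja}w_{ja}w_{ja}^\top,\qquad V_s=4^{-s}\Sigma+W^2I$$
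for $0\le s\le s_*=\lceil\log_4d\rceil$. Choose rational matrices $A_s$ with $V_s\preceq A_sA_s^\top\preceq4V_s$. They are obtained from the rational $LDL^\top$ factorization by rounding the square roots of the pivots up to powers of two. The box and the frequency lattices are
$$B_t=\bar x(t)+RA_0\big[-\tfrac12,\tfrac12\big]^k,\qquad\Lambda_s=R^{-1}A_s^{-\top}\mathbb Z^k.$$
The weight of the frequency $\xi\in\Lambda_0$ is
$$\omega_\xi(t)=\frac{\hat\kappa(\xi)}{|\det RA_0|}\int_{B_t}H(b+y)\,e(-\xi\cdot y)\,dy.\tag{4}$$

**Proposition 1 (Moving product representation).** *The sum $\sum_{\xi\in\Lambda_0}\sup_J|\omega_\xi|$ is moderate. If $\mathcal N\subseteq\Lambda_0$ contains every lattice point with $|\xi|\le R$ and $\rho(\xi)\le r$, then*
$$D_T(t)-\sum_{\xi\in\mathcal N}\omega_\xi(t)\,\Delta_T(\xi)\,\Pi_T(t,\xi)$$
*is negligible, uniformly over $t\in J$ and $1\le|T|\le\tau$.*

Because the box moves, it only has to contain the fluctuations of the score, and one lattice serves the whole interval. Because it moves affinely in $t$, it sweeps out a polytope. This will allow integration over $t$ in closed form.

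### 3.2 Choosing the Frequencies for Prescribed Accuracy

The ball $|\xi|\le R$ can contain more than $(\sqrt d\,W)^k$ points of $\Lambda_0$. Only $\tilde O(W^k)$ of them have small $\rho$, and they can be found by refining through the coarser lattices $\Lambda_s$.

**Proposition 2 (Frequency budget).** *Using $\tilde O(W^k)$ evaluations of $\rho^2$ to additive error $1$, arranged in $s_*+1$ rounds, and $\tilde O(W^k)$ further work, one can construct $\mathcal N\subseteq\Lambda_0$ such that:*

1. *$\mathcal N$ contains every $\xi\in\Lambda_0$ with $|\xi|\le R$ and $\rho(\xi)\le r$;*
2. *every $\xi\in\mathcal N$ satisfies $|\xi|\le R+1$ and $\rho(\xi)\le3r$;*
3. *$|\mathcal N|=O((R^2rW)^k)$.*

The count comes from a cancellation. Larger score variance makes the lattice finer, but it narrows each region of small $\rho$ by the same factor.

### 3.3 Sharing Work Across Features and Frequencies

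Evaluating the selected products separately would still take about $dW^k$ operations. We summarize each one by its first $K$ power sums $\sigma_n(t,\xi)=\sum_{j\in\mathcal D}\zeta_j(t,\xi)^n$. Define $\gamma_n$ and $\eta_{T,n}$ by the formal series
$$\sum_{n\ge0}\gamma_n\lambda^n=\exp\Big(\sum_{n\ge2}\frac{(-1)^{n-1}}n\sigma_n\lambda^n\Big),\qquad\sum_{n\ge0}\eta_{T,n}\lambda^n=\prod_{i\in T}(1+\lambda\zeta_i)^{-1},$$
and put $E_n=\gamma_0+\dots+\gamma_{K-n}$. For $n\le K$, these are polynomials in $t$ of degree at most $K$.

**Proposition 3 (Short form of a long product).** *If $t\in J$, $\rho(\xi)\le3r$ and $|T|\le\tau$, then*
$$\Big|\Pi_T-e^{\sigma_1}\sum_{n=0}^K\eta_{T,n}E_n\Big|\le e^{4\tau}2^{-L}.$$

The bound holds even when some factors $1+\zeta_j$ vanish. The set $T$ now enters only through $\Delta_T\eta_{T,n}$, which is a polynomial in $t$ and in the numbers $e(\xi\cdot w_{ia})$ with $i\in T$. Hence
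$$\Delta_T(\xi)\,\eta_{T,n}(t,\xi)=\sum_{n'=0}^K\sum_x\alpha_{T,n,n',x}\,t^{n'}e(\xi\cdot x).$$
Here $x$ ranges over $\tilde O(1)$ points of norm at most $(K+\tau)W$, and the coefficients are rational and independent of $\xi$. Define
$$C_{n,n'}(\xi)=\int_J\omega_\xi(t)\,t^{n'}E_n(t,\xi)\,e^{\sigma_1(t,\xi)}dt,\qquad F_{n,n'}(x)=\sum_{\xi\in\mathcal N}C_{n,n'}(\xi)\,e(\xi\cdot x).$$
The estimate of $\int_JD_T$ is
$$\widehat I_{T,J}=\sum_{n,n'=0}^K\sum_x\alpha_{T,n,n',x}\,F_{n,n'}(x).\tag{5}$$
The functions $F_{n,n'}$ do not depend on $T$. One family of nonuniform Fourier transforms computes the power sums from the features, and a second evaluates the $F_{n,n'}$.

**Proposition 4 (Shared evaluation).**

1. *After $\tilde O(d+W^k)$ work, the coefficients of $\sigma_1(\cdot,\xi),\dots,\sigma_K(\cdot,\xi)$ can be computed to $O(L^2)$ bits in time $\tilde O(1)$, at any rational $\xi$ with $|\xi|=O(L)$ and encoding length $\tilde O(1)$. The same holds for $\rho(\xi)^2=-2\operatorname{Re}\sigma_1(t_0,\xi)$.*
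2. *Given $\mathcal N$, after $\tilde O(W^k)$ further work, any $\widehat I_{T,J}$ can be computed to error $2^{-L}$ in time $\tilde O(1)$.*

LinkSHAP performs these steps on each interval $J$ and returns the real part of $\sum_J\widehat I_{T,J}$.

**Theorem 1.** *For a score game with an admissible link, LinkSHAP deterministically builds a data structure in time $\tilde O(d+W^k)$ and parallel time $\tilde O(1)$. The structure returns any $I_T$ with $1\le|T|\le\tau$ to error $\epsilon$ in time $\tilde O(1)$. In particular, all $d$ Shapley values are obtained in time $\tilde O(d+W^k)$.*

### 3.4 Removing the Dependence on the Effect Bound

When $W^k$ exceeds $1/\epsilon$, it is cheaper to shrink the atoms first. We use the idea of Chen et al. (2026) of splitting a threshold into dyadic scales and periodizing at random. In $k$ dimensions we periodize over a random lattice of covolume $\tilde O(1/\epsilon)$. Reduction modulo this lattice leaves atoms of length $\tilde O(\epsilon^{-1/k})$, to which Section 3.3 applies.

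**Theorem 2.** *For a score game with an orthant link, a randomized algorithm builds a data structure in time $\tilde O(d+1/\epsilon)$ that answers each query $I_T$, $1\le|T|\le\tau$, in time $\tilde O(1)$. With probability at least $1-2^{-\ell}$, all answers have error at most $\epsilon$.*

## 4 Predictive Models and Their Induced Score Games

**Value functions.** Let $f(\mathbf x)=g(b+\sum_js_j(x_j))$. Baseline attribution with reference $\tilde{\mathbf x}$ is a score game with $m=2$: feature $j$ contributes $s_j(x_j)$ when present and $s_j(\tilde x_j)$ when absent. Empirical interventional attribution averages $n_b$ baseline games, so it costs $\tilde O(n_b(d+W^k))$ and preserves dependence within the background rows. A fully factorized background with at most $m$ values per feature gives a single score game. This is the setting of the #P-hardness result. There is no conflict with that result, since Theorem 1 is polynomial in $W$ rather than in $\log W$.

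**Proposition 5 (Standard links).** *Every link in Table 1 is admissible, and the first four are orthant links.*

*Table 1. Links and their kernels, with $\theta=2\pi\xi$. For the Cox model, $x$ is minus the log cumulative hazard at the chosen time. For softmax, $x_a$ is the logit of the explained class minus that of class $a$.*

| Quantity explained | $g(x)$ | Function smoothed | $\hat\kappa$ |
|---|---|---|---|
| Logistic probability | $(1+e^{-x})^{-1}$ | $\mathbf 1\{y\ge0\}$ | $\pi\theta/\sinh\pi\theta$ |
| Probit probability | $\prod_a\Phi(x_a)$ | $\mathbf 1\{y\ge0\}$ | $e^{-\theta\cdot\theta/2}$ |
| Cox survival probability | $\exp(-e^{-x})$ | $\mathbf 1\{y\ge0\}$ | $\Gamma(1+\mathrm i\theta)$ |
| Softmax, $k+1$ classes | $(1+\sum_ae^{-x_a})^{-1}$ | $\mathbf 1\{y\ge0\}$ | $\Gamma(1-\mathrm i\sum_a\theta_a)\prod_a\Gamma(1+\mathrm i\theta_a)$ |
| Cross-entropy loss | $\log(1+\sum_ae^{-x_a})$ | $\max(0,-y_1,\dots,-y_k)$ | as for softmax |
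| Softplus unit | $\log(1+e^x)$ | $\max(0,y)$ | as for logistic |
| GELU unit | $x\Phi(x)$ | $\max(0,y)$ | $(1+\theta^2)e^{-\theta^2/2}$ |

**Shallow networks.** Consider a network with one hidden layer of $n_h$ sigmoid, tanh, softplus or GELU units and a linear output. We treat each unit separately, dividing the tolerance by the sum of the absolute output weights. The cost is $\tilde O(n_h(d+W))$ per background point. When $W=O(d)$, all Shapley values therefore cost polylogarithmically many forward passes.

**Voting games.** Let player $j$ have weights $w_j\in\mathbb Z^k$, with entries of magnitude at most $w_{\max}$, and write $w(S)=\sum_{j\in S}w_j$. Let $v(S)$ be any Boolean function of the $k$ tests $w(S)_a\ge q_a$, with integer quotas. Ordinary weighted voting is the case $k=1$, and its Shapley values are the Shapley–Shubik indices.

**Proposition 6 (Voting power).** *All Shapley values of such a game can be computed to error $\epsilon$ in deterministic time $\tilde O(d+w_{\max}^k)$, or with high probability in time $\tilde O(d+1/\epsilon)$.*

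## 5 Optimality of the Running Time

The term $d$ is needed to write the output. For the other term we use the following result.

**Subset Sum lower bound (Abboud et al., 2019).** *Assume SETH. For every $\delta'>0$ there is $\gamma>0$ such that Subset Sum with $n$ positive integers and target $Y$ cannot be solved in time $O(Y^{1-\delta'}2^{\gamma n})$.*

**Theorem 3.** *Assume SETH, and fix $k\ge1$, $\delta\in(0,1)$ and $C\ge1$. There is $c>0$ such that no deterministic algorithm computes one specified Shapley value to error $d^{-c}$ in time $\tilde O(d^CW^{k-\delta})$. This holds for each of the following classes:*

1. *baseline attribution of a class probability in multinomial logistic regression with $k+1$ classes;*
2. *conjunctions of $k$ weighted voting games, with $W=w_{\max}$.*

Thus both exponents in $d+W^k$ are optimal under SETH, already at inverse-polynomial accuracy.

## 6 Conclusion

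For additive-score models with $W^k=O(d)$, $\epsilon$-exact attribution on the probability scale takes near-linear time. The same algorithm computes voting power in time near-linear in the number of players plus the largest weight.

These results are asymptotic. We have not implemented the algorithm or optimized its logarithmic factors, whose exponents grow with $k$, $m$ and $\tau$. The errors are additive, and we do not improve the cost of exact rational computation. It remains open whether Theorem 2 can be derandomized and whether its $1/\epsilon$ term can be reduced.

## Appendix A. Relation to Earlier Algorithms

**Attribution for classifiers.** Besides the #P-hardness result for logistic regression, hardness is known for baseline and interventional attribution of sigmoid networks (Marzouk et al., 2025). Bassan et al. (2025) give pseudo-polynomial algorithms for additive classifiers with a step link on enumerable domains. QuadraSHAP supplies our accuracy criterion and the product integrand with present and absent factors. Its cost is proportional to the number of products times the number of features, whereas ours is near-linear in their sum.

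**Voting games and thresholds.** Exact Shapley–Shubik computation is #P-complete (Deng and Papadimitriou, 1994). The exact algorithms in Table 2 count coalitions by weight and size. Theorem 4.1 of Chen et al. (2026) estimates one threshold probability, for independent Bernoulli variables or a uniform subset of given size, from Fourier coefficients of the sum. Used as a black box for Shapley values, it has to be run again for each player and each quadrature node or coalition size.

*Table 2. The two exact methods count arithmetic operations on long integers. The remaining methods have additive error $\epsilon$.*

| Method | Output | Type | Cost |
|---|---|---|---|
| Uno (2012) | all voting indices, $k=1$ | exact | $O(d^2q)$ |
| Kakimura and Terai (2025) | all voting indices, $k=1$ | exact | $O(d+\min(d,q)\,q\log q)$ |
| Permutation sampling | all values, bounded link | randomized | $\tilde O(d/\epsilon^2)$ |
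| Chen et al. (2026) | one threshold probability, $k=1$ | randomized | $\tilde O(d+1/\epsilon)$ |
| Theorem 1 | all values, fixed $k$ | deterministic | $\tilde O(d+W^k)$ |
| Theorem 2 | all values, fixed $k$ | randomized | $\tilde O(d+1/\epsilon)$ |

**Borrowed techniques.** Approximate Fourier sparsity of sums of bounded integer variables is due to Diakonikolas et al. (2016a), and the count in Proposition 2 is a version of it for real vectors. Covariance-adapted lattices appear in Diakonikolas et al. (2016b), and the analysis of level sets of $\rho$ goes back to Halász (1977). Proposition 3 is a Poisson–Charlier expansion, related to the expansions of Roos (2000), and rests on Carleman's inequality for regularized products. Computing a long product from power sums is also the method of Jin and Wu (2019) and of Kakimura and Terai. The dyadic decomposition and random periodization in Theorem 2 come from Chen et al. Theorem 3 uses the standard splitting of integers into digit vectors (see Abboud et al., 2014).

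## Appendix B. Two Numerical Primitives

Both primitives are known. We include proofs to account for their bit complexity. The first is the nonuniform Fourier transform (Dutt and Rokhlin, 1993; Anderson and Dahleh, 1996).

**Lemma 1.** *Let $X,Y\ge1$ and $F(\xi)=\sum_{a=1}^nc_ae(\xi\cdot x_a)$, with $x_a\in\mathbb R^k$ and $|x_a|\le X$. Suppose the data are real or complex rationals of at most $p\ge\log_2(2nXY)$ bits each. After $(n+(XY)^k)p^{O(1)}$ work, in parallel time $p^{O(1)}$, one can evaluate $F$ to error $2^{-p}$ at any $p$-bit rational $\xi$ with $|\xi|\le Y$ in time $p^{O(1)}$.*

*Proof.* Round $X$ and $Y$ up to powers of two and put $N=XY$. Write $Yx_a=z_a+u_a$ and $X\xi=z+u$, where $z_a$ and $z$ are nearest integer vectors. Then
$$\xi\cdot x_a=z\cdot z_a/N+y\cdot y_a,\qquad y=(u,\ \xi/Y),\quad y_a=(z_a/N,\ u_a),$$
and $y,y_a\in[-1,1]^{2k}$. Since $\sum|c_a|\le2^{O(p)}$, the series $e(y\cdot y_a)=\sum_\mu(2\pi\mathrm i)^{|\mu|}y^\mu y_a^\mu/\mu!$ can be truncated at total degree $O(p)$ with overall error at most $2^{-p-1}$.

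For each of the $p^{O(1)}$ multi-indices $\mu$, add $c_ay_a^\mu$ into cell $z_a\bmod N$ of an array on $(\mathbb Z/N)^k$, and take its fast Fourier transform. A query combines the entries at $z\bmod N$. Each transform has $O(p)$ layers, and each layer amplifies absolute errors by a constant factor. Fixed-point arithmetic with $O(p)$ bits therefore suffices. ∎

The second is exponential integration over a polytope (see Barvinok, 1993).

**Lemma 2.** *In fixed dimension, let $P$ be a rational polytope given by $O(1)$ inequalities. Let $G$ be a polynomial and $z$ an affine function, both with complex rational coefficients, such that $\operatorname{Re}z\le1$ on $P$. Then $\int_PGe^z$ can be computed to error $2^{-p}$ in time polynomial in $p$, $\deg G$ and the encoding length.*

*Proof.* If $P$ has empty interior, the integral is zero. Otherwise triangulate $P$ into $O(1)$ rational simplices and expand $G$ in barycentric coordinates $\lambda$ on each. Let $z_0,\dots,z_n$ be the values of $z$ at the vertices. The Hermite–Genocchi formula, differentiated in the $z_i$, gives on the standard simplex
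$$\int\lambda^\mu e^{\sum_i\lambda_iz_i}d\lambda=\frac{\mu!}{2\pi\mathrm i}\oint\frac{e^u\,du}{\prod_i(u-z_i)^{\mu_i+1}},$$
where the contour encloses all the $z_i$. These values are rational, so coincident poles are detected exactly. Each residue is $e^{z_i}$ times a complex rational of polynomial length, computed by truncated power-series arithmetic. It remains to evaluate the $e^{z_i}$ to polynomially many bits, which takes polynomial time because $\operatorname{Re}z_i\le1$. ∎

## Appendix C. Proofs

### Proof of Proposition 1

**Size of the weights.** We have $\Sigma\preceq dW^2I$, so $\|A_0\|\le2W\sqrt{d+1}$. Hence $H_*=\sup_{t\in J}\sup_{y\in B_t}|H(b+y)|$ is moderate, and $|\omega_\xi(t)|\le H_*|\hat\kappa(\xi)|$. Distinct points of $\Lambda_0$ are at least $1/(R\|A_0\|)$ apart, so each unit cube contains a moderate number of them. The decay of $\hat\kappa$ now shows that $\sum_\xi\sup_J|\omega_\xi|$ is moderate. For large $C_1$, the part with $|\xi|>R$ is negligible.

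**Mass outside the box.** Fix $t\in J$ and put $f=\kappa*\nu_{T,t}$. By (1) and (2),
$$D_T(t)=\int H(b+y)f(y)\,dy,\qquad\hat f=\hat\kappa\,\Delta_T\,\Pi_T.$$
Let $Y=\sum_jY_j$ have independent summands, with $Y_j\sim P_j^t$ for $j\notin T$ and $Y_j\sim P_j^{1/2}$ for $j\in T$. Then $|\nu_{T,t}|$ is at most $2^\tau$ times the law of $Y$.

Let $u^\top$ be a row of $A_0^{-1}$. Since $u^\top V_0u\le|A_0^\top u|^2=1$, we have $u^\top\Sigma u\le1$ and $|u|\le1/W\le1$. Together with (3), this gives
$$|u\cdot Y_j|\le1,\qquad\operatorname{Var}(u\cdot Y)\le2+\tau,\qquad|u\cdot(\mathbb EY-\bar x(t))|\le2\tau.$$
Bernstein's inequality yields $\Pr(|u\cdot(Y-\bar x(t))|>R/4)=O(e^{-cR})$ for a constant $c>0$.

If $Y+z\notin B_t$, then either this event occurs for some row or $|z|>R/4$. Also $1+|H(b+Y+z)|\le2^{O(\ell)}(1+|z|)^{\deg h}$. Integrating against $|\kappa(z)|$, we obtain
$$\int_{y\notin B_t}\big(1+|H(b+y)|\big)|f(y)|\,dy\le2^{O(\ell)}e^{-c'R}\tag{6}$$
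for a constant $c'>0$. This is negligible for large $C_1$.

**Periodization.** The function $f$ is continuous, and both $f$ and $\hat f$ decay exponentially. Poisson summation gives
$$f^{\rm per}(y):=\sum_{n\in\mathbb Z^k}f(y+RA_0n)=\frac1{|\det RA_0|}\sum_{\xi\in\Lambda_0}\hat f(\xi)\,e(-\xi\cdot y).$$
The translates of $B_t$ by $RA_0\mathbb Z^k$ tile $\mathbb R^k$, so
$$\Big|D_T(t)-\int_{B_t}H(b+y)f^{\rm per}(y)\,dy\Big|\le\int_{y\notin B_t}\big(|H(b+y)|+H_*\big)|f(y)|\,dy.$$
The right side is negligible by (6). The integral over $B_t$ equals $\sum_{\xi\in\Lambda_0}\omega_\xi\Delta_T\Pi_T$.

**Discarded frequencies.** We have $|\Delta_T|\le2^\tau$ and $|\Pi_T|\le1$, so the terms with $|\xi|>R$ have negligible absolute sum. For the others, write $u_a=e(\xi\cdot w_{ja})$ and $\rho_j^2=\sum_a\bar p_{ja}|u_a-1|^2\le4$. Then
$$|1+\zeta_j|^2=1-\sum_{a<a'}p_{ja}(t)p_{ja'}(t)|u_a-u_{a'}|^2\le1-\frac{\rho_j^2}{4m}.$$
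The inequality keeps only the pairs with $a=1$, and uses (3), $u_1=1$ and $\bar p_{j1}\ge1/m$. Multiplying over $j\notin T$,
$$|\Pi_T(t,\xi)|\le\exp\Big(-\frac{\rho(\xi)^2-4\tau}{8m}\Big)\le e^{\tau}e^{-L}\qquad\text{if }\rho(\xi)>r.\tag{7}$$
The weights have moderate total size, so these terms also have negligible absolute sum. ∎

### Proof of Proposition 2

Put $\|\delta\|_s=(\delta^\top V_s\delta)^{1/2}$. Then
$$|\delta|\le\|\delta\|_s\le|A_s^\top\delta|\le2\|\delta\|_s,\qquad\|\delta\|_s\le2\|\delta\|_{s+1}.$$
The function $\rho$ is even. It is subadditive by Minkowski's inequality and $|e(x+y)-1|\le|e(x)-1|+|e(y)-1|$. Moreover, $|e(x)-1|\le2\pi|x|$ for all $x$, and $|e(x)-1|\ge4|x|$ for $|x|\le1/2$. Therefore
$$\rho(\delta)\le2\pi\,2^s\|\delta\|_s\ \text{ for all }\delta,\qquad\rho(\delta)^2\ge16\,\delta^\top\Sigma\delta\ \text{ if }|\delta|\le\tfrac1{2W}.\tag{8}$$

**Counting.** Let $\mathcal M_s=\{\xi\in\Lambda_s:|\xi|\le R+1,\ \rho(\xi)\le3\cdot2^sr\}$. Cover the ball of radius $R+1$ by $O((RW)^k)$ cubes of diameter $1/(2W)$. If $\delta$ is the difference of two points of $\mathcal M_s$ in one cube, then $\rho(\delta)\le6\cdot2^sr$. By (8),
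$$\|\delta\|_s^2\le\tfrac94r^2+\tfrac14\le4r^2.$$
The integer vector $RA_s^\top\delta$ thus has norm at most $4Rr$. Each cube contains $O((Rr)^k)$ points, so $|\mathcal M_s|=O((R^2rW)^k)$.

**Search.** At level $s_*$ we have $V_{s_*}\preceq2W^2I$. The points of $\Lambda_{s_*}$ in the ball therefore have integer coordinates of size $O(R^2W)$, and we take all of them as candidates.

At level $s$, retain a candidate $\xi$ if $|\xi|\le R+1$ and its estimate of $\rho^2$ is at most $4^{s+1}r^2+1$. A retained point has $\rho^2\le4^{s+1}r^2+2\le9\cdot4^sr^2$, so it lies in $\mathcal M_s$.

For $s<s_*$, the candidates are the points $\xi\in\Lambda_s$ with $|RA_s^\top(\xi-\xi')|\le3\sqrt k$ for some $\xi'$ retained at level $s+1$. There are $O(1)$ of them per $\xi'$, and duplicates are removed by sorting. Let $\mathcal N$ be the set retained at level $0$. The cost bound and claims 2 and 3 follow.

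**No required point is lost.** Let $\xi\in\Lambda_0$ satisfy $|\xi|\le R$ and $\rho(\xi)\le r$. Obtain $\xi_s\in\Lambda_s$ by rounding the coordinates $RA_s^\top\xi$, so that $\xi_0=\xi$. For large $C_1$,
$$\|\xi-\xi_s\|_s\le\frac{\sqrt k}{2R}\le\frac1{2\pi}.$$
Hence $|\xi_s|\le R+1$, and (8) gives $\rho(\xi_s)\le r+2^s\le2^{s+1}r$. So $\xi_s$ is retained whenever it is a candidate. Furthermore,
$$|RA_s^\top(\xi_s-\xi_{s+1})|\le2R\big(\|\xi_s-\xi\|_s+2\|\xi-\xi_{s+1}\|_{s+1}\big)\le3\sqrt k.$$
Thus $\xi_s$ is a candidate whenever $\xi_{s+1}$ is retained. Downward induction on $s$ proves claim 1. ∎

### Proof of Proposition 3

Consider the entire function
$$G(\lambda)=e^{-\lambda\sigma_1}\prod_{j\notin T}(1+\lambda\zeta_j).$$
Then $\Pi_T=e^{\sigma_1}G(1)$. Taking logarithms near $\lambda=0$ shows that the Taylor series of $G$ is $(\sum\gamma_n\lambda^n)(\sum\eta_{T,n}\lambda^n)$. Its Taylor polynomial of degree $K$ therefore takes the value $\sum_{n\le K}\eta_{T,n}E_n$ at $\lambda=1$.

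For every complex $x$,
$$|(1+x)e^{-x}|^2=(1+2\operatorname{Re}x+|x|^2)\,e^{-2\operatorname{Re}x}\le e^{|x|^2}.$$
Jensen's inequality and (3) give $\sum_j|\zeta_j|^2\le2\rho^2\le18r^2$. Also $|\zeta_i|\le2$. On the circle $|\lambda|=2$,
$$|G(\lambda)|=\prod_{i\in T}|e^{-\lambda\zeta_i}|\prod_{j\notin T}|(1+\lambda\zeta_j)e^{-\lambda\zeta_j}|\le e^{4\tau+36r^2}.$$
By Cauchy's estimate, the Taylor remainder at $\lambda=1$ is at most $2^{-K}e^{4\tau+36r^2}$. Since $52\ln2>36$, this is at most $e^{4\tau}2^{-L}$. Finally, $\operatorname{Re}\zeta_j\le0$ for all $j$, so $|e^{\sigma_1}|\le1$. ∎

### Proof of Proposition 4

**Part 1.** For $n\le K$, expand $\zeta_j^n$ as a polynomial in $t$ and the $m$ numbers $e(\xi\cdot w_{ja})$. It has at most $(K+1)^{m+1}$ monomials and is computed exactly in time $\tilde O(1)$. Each coefficient of $\sigma_n(\cdot,\xi)$ is therefore a sum of $\tilde O(d)$ terms $c\,e(\xi\cdot x)$ with $|x|\le KW$. Apply Lemma 1 to each of these $O(K^2)$ sums, with $X=KW$ and $Y=O(L)$. The formula for $\rho^2$ follows from $|u-1|^2=-2\operatorname{Re}(u-1)$ for $|u|=1$.

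**Part 2.** By (4),
$$C_{n,n'}(\xi)=\frac{\hat\kappa(\xi)}{|\det RA_0|}\int_Ph(b+y)\,t^{n'}E_n(t,\xi)\,\exp\big(\sigma_1(t,\xi)-2\pi\mathrm i\,\xi\cdot y\big)\,dy\,dt,$$
where $P=\{(t,y):t\in J,\ y\in B_t,\ b+y\in Q\}$. Since $\bar x(t)$ is affine, $P$ is a rational polytope in $\mathbb R^{k+1}$ with $O(1)$ inequalities. The exponent is affine in $(t,y)$ and has nonpositive real part on $P$.

Let $p$ be a large multiple of $L^2$. Approximate $\hat\kappa(\xi)$, $2\pi\xi$ and the coefficients of the $\sigma_n$ to error $2^{-p}$. Compute the $E_n$ from these approximations in exact arithmetic, using $\gamma_0=1$ and
$$n\gamma_n=\sum_{a=2}^n(-1)^{a-1}\sigma_a\gamma_{n-a}.$$

The coefficients of each $\sigma_n$ have absolute sum at most $d4^n=2^{O(L)}$. Each $\gamma_n$ is a polynomial of degree at most $K$ in the $\sigma_a$. Its coefficients have absolute sum at most $1$, by comparison with $\exp(\sum_{a\ge1}\lambda^a/a)=1/(1-\lambda)$. So on $J$, each $E_n$ has size at most $2^{O(L^2)}$ and error at most $2^{O(L^2)-p}$.

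The exponent has error at most $2^{O(L)-p}$ on $P$, so its real part stays below $1$. Lemma 2 now gives $C_{n,n'}(\xi)$ to error $2^{O(L^2)-p}$ in time $\tilde O(1)$. Doing this for all $\xi\in\mathcal N$ and all $n,n'$ costs $\tilde O(W^k)$.

Apply Lemma 1 to each $F_{n,n'}$ with the roles of $x$ and $\xi$ exchanged. The two radii are $O(L)$ and $(K+\tau)W$, so this also costs $\tilde O(W^k)$. Given $T$, compute the coefficients $\alpha_{T,n,n',x}$ exactly and evaluate the $\tilde O(1)$ terms of (5). Both $|\mathcal N|$ and $\sum|\alpha_{T,n,n',x}|$ are $2^{O(L)}$. The final error is therefore $2^{O(L^2)-p}\le2^{-L}$. ∎

### Proof of Theorem 1

The link grows at most polynomially, and every attainable score has norm $2^{O(\ell)}$. Thus $D_T$ is moderate, and the two omitted intervals of length $2^{-L}$ contribute negligibly to (2).

On each of the $2(L-1)$ intervals $J$, construct $\mathcal N$ by Proposition 2, evaluating $\rho^2$ by Proposition 4(1). By the definition (5),
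$$\widehat I_{T,J}=\sum_{\xi\in\mathcal N}\int_J\omega_\xi\,\Delta_T\,e^{\sigma_1}\sum_{n=0}^K\eta_{T,n}E_n\,dt.$$
Propositions 1 and 3 show that this differs negligibly from $\int_JD_T$. Proposition 4(2) evaluates it to error $2^{-L}$. The total error is $2^{O(\ell)}L^{O(1)}2^{-L}$, which is at most $2^{-\ell}\le\epsilon$ for large $C_0$.

The work bounds follow from Propositions 2 and 4. Each operation on one feature or one frequency takes time $\tilde O(1)$, and such operations run independently. The remaining operations are sums, sorts and Fourier transforms, all of polylogarithmic depth, and the search has $O(\ell)$ rounds. The parallel time is therefore $\tilde O(1)$. ∎

### Proof of Theorem 2

Let $\mathcal X$ be the set of attainable scores, all of norm $2^{O(\ell)}$. Changing the link by at most $\delta$ on $\mathcal X$ changes each $I_T$ by at most $2^\tau\delta$.

**Step 1: dyadic scales.** Let $n_*$ be a large multiple of $\ell$, and define
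$$\Psi_0(u)=\mathbf 1\{u\ge0\}-\Phi(u),\qquad\Psi_s(u)=\Phi(2u)-\Phi(u)\quad(1\le s\le n_*),\qquad\Psi_{n_*+1}(u)=\tfrac12e^{-u^2}.$$
The sum $\sum_s\Psi_s(2^{-s}y)$ telescopes to
$$\mathbf 1\{y\ge0\}-\Phi(2^{-n_*}y)+\tfrac12\exp(-4^{-n_*-1}y^2).$$
This is bounded and differs from $\mathbf 1\{y\ge0\}$ by $O(2^{-n_*}|y|)$.

For $\mathbf s\in\{0,\dots,n_*+1\}^k$, let $G_{\mathbf s}=\operatorname{diag}(2^{-s_1},\dots,2^{-s_k})$ and
$$g_{\mathbf s}(u)=\int\prod_{a=1}^k\Psi_{s_a}(u_a+2^{-s_a}z_a)\,\kappa(z)\,dz.$$
Multiplying the one-dimensional decompositions and integrating against $\kappa$ gives
$$g(x)=\sum_{\mathbf s}g_{\mathbf s}(G_{\mathbf s}x)+O\big(2^{-n_*}(1+|x|)\big).$$
There are $O(\ell^k)$ terms. We choose $n_*$ so that the remainder changes each $I_T$ by at most $\epsilon/4$.

Each $g_{\mathbf s}$ is continuous and satisfies $|g_{\mathbf s}(u)|\le Ce^{-c|u|}$, with constants independent of $\mathbf s$. Its transform is
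$$\hat g_{\mathbf s}(\xi)=\hat\kappa(-G_{\mathbf s}\xi)\prod_a\hat\Psi_{s_a}(\xi_a).$$
With $\theta=2\pi\xi_a$, the three kinds of factor are $\frac{\mathrm i}\theta(1-e^{-\theta^2/2})$, $\frac{\mathrm i}\theta(e^{-\theta^2/8}-e^{-\theta^2/2})$ and $\frac{\sqrt\pi}2e^{-\theta^2/4}$. Thus $\hat g_{\mathbf s}$ is efficiently computable. It also decays exponentially, uniformly in $\mathbf s$. The decay comes from $\hat\kappa$ in the coordinates with $s_a=0$, and from the Gaussian factors in the others.

**Step 2: a random lattice.** Let $M$ be a positive integer, and let $U=I+Z$, where the entries of $Z$ are independent and uniform on $[-\frac1{4k},\frac1{4k}]$. Then $\|Z\|\le1/4$. For $n\in\mathbb Z^k\setminus\{0\}$, the coordinates of $MUn$ are independent, each with density at most $2k/(M\|n\|_\infty)$. So $MUn$ has density $O((M|n|)^{-k})$, supported on $M|n|/2\le|y|\le2M|n|$.

At a given $y$, at most $O((|y|/M)^k)$ of these densities are nonzero, and each is $O(|y|^{-k})$. Their sum is therefore $O(M^{-k})$. For every $u$,
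$$\mathbb E\sum_{n\ne0}|g_{\mathbf s}(u+MUn)|=O(M^{-k})\,\|g_{\mathbf s}\|_1=O(M^{-k}).$$
Replace each $g_{\mathbf s}$ by its periodization over $MU\mathbb Z^k$. By (2), the expected absolute change in a fixed $I_T$ is $O(\ell^kM^{-k})$. Choose $M=O(\ell\epsilon^{-1/k})$ to make this at most $\epsilon/16$. By Markov's inequality, the change is at most $\epsilon/4$ with probability at least $3/4$.

**Step 3: a finite sum of products.** By Poisson summation, the periodization equals
$$|\det MU|^{-1}\sum_{n\in\mathbb Z^k}\hat g_{\mathbf s}(-\xi_n)\,e(\xi_n\cdot u),\qquad\xi_n=(MU)^{-\top}n.$$
Truncate to $\|n\|_\infty\le C'M\ell$. Since $|\xi_n|\ge|n|/(2M)$, the error is $O(e^{-c'C'\ell})$ for a constant $c'>0$. For $u\in G_{\mathbf s}\mathcal X$, the truncated sum is $2^{O(\ell)}$-Lipschitz in $U$, because $\hat g_{\mathbf s}$ has bounded gradient. We may therefore round $U$ to $O(\ell)$ bits, and the algorithm samples only those bits. With suitable constants, truncation and rounding together change each $I_T$ by at most $\epsilon/4$.

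Each link is now a trigonometric polynomial with $\tilde O(M^k)$ rational frequencies of norm $O(\ell)$ and coefficients of size $O(1)$. It is exactly periodic over the rounded lattice. Reduce the rescaled atoms $G_{\mathbf s}w_{ja}$ modulo that lattice. This leaves the game unchanged and gives an effect bound $O(M)$, with $O(\ell)$-bit data.

**Step 4: evaluation.** Apply the notation of Section 3 to this game. The end intervals are again negligible. On each $J$ we have exactly
$$D_T(t)=\sum_n\omega_n\,\Delta_T(\xi_n)\,\Pi_T(t,\xi_n),$$
where $\omega_n$ is the Fourier coefficient times $e(\xi_n\cdot b)$ and does not depend on $t$.

Estimate $\rho^2$ to error $1$ at every $\xi_n$ by Proposition 4(1), and keep the frequencies whose estimate is at most $4r^2+1$. The discarded terms are negligible by (7). The retained ones have $\rho\le3r$, so Proposition 3 applies. The proof of Proposition 4(2) then applies with the interval $J$ in place of the polytope $P$. Over all $\mathbf s$, we obtain error at most $\epsilon/4$, with preprocessing time $\tilde O(d+M^k)=\tilde O(d+1/\epsilon)$ and query time $\tilde O(1)$.

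Each fixed answer thus has error at most $\epsilon$ with probability at least $3/4$. Build $O(\ell)$ independent copies and return the median of the real parts of their answers. Hoeffding's inequality and a union bound over the at most $2^{\tau\ell}$ sets $T$ complete the proof. ∎

### Proof of Proposition 5

If $\kappa$ is the density of $Z$, then (1) equals $\mathbb E\,H(x+Z)$. A standard Gaussian $Z$ gives the probit row.

Let $\mathsf E_0,\dots,\mathsf E_k$ be independent unit exponentials, so that $\mathbb E\,\mathsf E_0^{\mathrm i\theta}=\Gamma(1+\mathrm i\theta)$. The identity $|\Gamma(1+\mathrm i\theta)|^2=\pi\theta/\sinh\pi\theta$ shows that this is at most $1$ in modulus and decays exponentially.

For the Cox row, take $Z=\log\mathsf E_0$. Its density $e^{z-e^z}$ decays exponentially, and $\Pr(x+Z\ge0)=\exp(-e^{-x})$.

For softmax, take $Z_a=\log(\mathsf E_a/\mathsf E_0)$. Conditioning on $\mathsf E_0$ gives
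$$\Pr(x+Z\ge0)=\mathbb E\exp\Big(-\mathsf E_0\sum_ae^{-x_a}\Big)=\Big(1+\sum_ae^{-x_a}\Big)^{-1}.$$
The transform is the one in Table 1. The density is $k!\,e^{\sum_az_a}(1+\sum_ae^{z_a})^{-k-1}\le k!\,e^{-\|z\|_\infty}$. The case $k=1$ is the logistic row.

For the same $Z$,
$$\max\big(0,\max_a(-x_a-Z_a)\big)=\log\mathsf E_0-\log\min\big(\mathsf E_0,\min_ae^{x_a}\mathsf E_a\big).$$
The minimum is exponential with rate $1+\sum_ae^{-x_a}$, so the expectation is the cross-entropy link. The function being smoothed is linear on each of $k+1$ rational cones.

For softplus and GELU, $g''$ is even, and integration by parts gives $g(x)=\int_0^\infty y\,g''(y-x)\,dy$. The kernel $g''$ is the logistic density in the first case and $(2-x^2)\Phi'(x)$ in the second. All the transforms are built from exponential and Gamma functions, which can be evaluated in the required time. ∎

### Proof of Proposition 6

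Expand the Boolean function as a multilinear polynomial. Up to an additive constant, the game is then a fixed linear combination of conjunctions of at most $k$ tests.

For a positive integer $\lambda$, each coordinate of $x=\lambda(w(S)-q+\frac12\mathbf 1)$ is at least $\lambda/2$ if its test holds and at most $-\lambda/2$ otherwise. A conjunction therefore differs from the product of the corresponding $\Phi(x_a)$ by at most $ke^{-\lambda^2/8}$. Taking $\lambda=O(\sqrt{\log(2/\epsilon)})$ changes the Shapley values by at most $\epsilon/2$. The resulting score games have orthant links, $m=2$ and effect bound $O(\lambda w_{\max})$. Apply Theorems 1 and 2 with a tolerance that is a small constant multiple of $\epsilon$. ∎

### Proof of Theorem 3

Let $\gamma$ be given by the Subset Sum lower bound for $\delta'=\delta/(2k)$, and put $c=6C/\gamma$. Suppose the stated algorithm exists. Take an instance with items $y_1,\dots,y_n\le Y$ and target $Y$. We may assume that $n$ is large.

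**Splitting into digits.** Let $N=\lfloor Y^{1/k}\rfloor+1$, and let $u_j\in\{0,\dots,N-1\}^k$ be the base-$N$ digit vector of $y_j$. A subset sums to $Y$ exactly when its digit vectors sum to some $z\in\{0,\dots,nN-1\}^k$ with $\sum_az_aN^{a-1}=Y$. Given $z_1,\dots,z_{a-1}$, this equation determines $z_a$ modulo $N$, and it determines the last coordinate exactly. So there are at most $n^{k-1}$ such vectors $z$, and they are easily listed.

**Detecting one vector.** Give item $j$ the weight $2u_j$. Add a special player of weight $\mathbf 1=(1,\dots,1)$ and $\lceil2^{\gamma n/(2C)}\rceil$ players of weight zero. Then $d^{-c}\le8^{-n}$. Consider the game
$$v_z(S)=\mathbf 1\{w(S)=2z+\mathbf 1\}=\sum_{u\in\{0,1\}^k}(-1)^{u_1+\dots+u_k}\,\mathbf 1\{w(S)\ge2z+\mathbf 1+u\}.$$
By parity, $v_z$ vanishes on coalitions without the special player. Null players do not affect the Shapley values of the others. The value of the special player is therefore
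$$\sum_{S\subseteq\{1,\dots,n\}:\ \sum_{j\in S}u_j=z}\frac1{(n+1)\binom n{|S|}}.$$
This is zero if no such $S$ exists, and at least $4^{-n}$ otherwise.

By linearity, it is a signed sum of $2^k$ Shapley values of conjunctions of $k$ weighted voting games. Computing each to error $8^{-n}$ distinguishes the two cases for large $n$.

For softmax, replace the conjunction with quota vector $q$ by $(1+\sum_ae^{-x_a})^{-1}$ at $x=6n(w(S)-q+\frac12\mathbf 1)$. This is the baseline game of a multinomial logistic model, with the all-ones input and the zero reference. It differs from the conjunction by at most $ke^{-3n}$, so the two cases are still distinguished.

**Running time.** In both constructions, $W=O(nY^{1/k})$, $\ell=O(n+\log Y)$ and $d^C\le n^{O(1)}2^{\gamma n/2}$. Building the instances and making at most $2^kn^{k-1}$ calls takes time
$$(n+\log Y)^{O(1)}\,2^{\gamma n/2}\,Y^{1-\delta/k}=O\big(2^{\gamma n}Y^{1-\delta/(2k)}\big),$$
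which contradicts the Subset Sum lower bound. ∎
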